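# A Bicriteria Approximation Scheme for Co-Optimizing Motion, Communication, and Sensing Order on a Planar Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot must sense a set of sites, upload their data over a spatially varying channel, and reach a destination by a deadline. Data can be sent only after they are collected, and transmission energy is convex in the rate. Cai and Mostofi studied this task with the visiting order fixed in advance and gave an asymptotic convergence guarantee. We optimize the order together with the path and the rates. For every fixed $\varepsilon>0$, our deterministic algorithm uses at most $1+\varepsilon$ times the optimum energy, exceeds the deadline by at most a factor $1+\varepsilon$, and meets all other constraints exactly. The workspace is an obstacle-free rectangular grid with a given predicted channel map. The running time is polynomial in the map size, the time horizon, and the number of sites, provided that the sensing disks have bounded overlap and that either the data sizes or the per-bit energies have a polynomially bounded range. Unless P = NP, the deadline must be relaxed and the dependence on $1/\varepsilon$ cannot be polynomial. We also show that fixing the shortest-route order can lose an unbounded factor in energy.**

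***Index Terms*—Approximation algorithms, communication-aware robotics, information causality, traveling salesman problem.**

## I. Introduction

A robot that gathers data in the field has to decide where to sense, where to transmit, and how to move between these places. The decisions are coupled in time, since a region with a good channel is useful only for data that are already on board. The order in which the sites are visited is therefore a communication decision as well as a routing decision.

Joint planning of motion and communication is surveyed in [2]. Optimal control [3] and successive convex approximation [4] handle detailed models but do not guarantee global optimality. Yan and Mostofi [5] optimize the visiting order through a mixed integer program. Approximation guarantees are known for related coverage and data-gathering tasks [6], [7].

Closest to this article is the work of Cai and Mostofi [1], who ask for an efficient solution of the joint problem with performance guarantees. They fix the order of the sites to that of the shortest route and apply Monte Carlo tree search. Their bound on the failure probability decays with the number of iterations, but it gives no running time polynomial in the size of the instance.

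Without communication, the task is a planar traveling salesman problem, for which approximation schemes are known [8]–[10]. These schemes rearrange the tour, which can move a transmission ahead of the sensing that feeds it. One remedy is to cut the route into $K$ stages and rearrange only within stages, as Arora and Karakostas [11] do for minimum latency. Our reduction needs logarithmically many stages, and Sitters' algorithm for $K$ segments [12] takes time $n^{O(K)}$. His reduction to constant $K$ uses geometrically growing segment lengths, which our stages do not have.

The contributions of this article are as follows.

1) We give what is, to our knowledge, the first approximation scheme for the problem of [1] with a free visiting order (Theorem 1). It approximates the whole tradeoff between travel time and communication energy. It runs in polynomial time for bounded overlap and a polynomial data range or channel range (Corollary 1).

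2) We obtain a dependence on $K$ that is only single-exponential, using two tools. The first encodes the boundary crossings of all stages jointly (Theorem 2). It builds on the proximity argument of Kisfaludi-Bak, Nederlof, and Węgrzycki [13] for one tour. The second computes an $\ell_1$-net of all vectors that a dynamic program can achieve (Theorem 3). Related work treats a fixed number of objectives [14], logarithmically many budgets in packing programs [15], and many packing constraints with polylogarithmic violation in quasi-polynomial time [16]. We need a two-sided guarantee for solutions from which nothing can be discarded, and prove it directly.

3) We show that the deadline relaxation is necessary unless P = NP, and that the order cannot be fixed in advance, even for two distant sites.

Section II gives the preliminaries and Section III states the problem and the main result. Section IV develops the algorithm, and Section V completes its analysis. Section VI proves the negative results, and Section VII concludes.

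## II. Preliminaries

### A. Motion and Communication Energy Models

We use the models of [1]. The workspace $\mathcal W$ is a rectangle of at least two points of $\mathbb Z^2$, called *cells*. A step leads to one of the eight neighboring cells and has length $1$ or $\sqrt2$. The speed is one, so the length $\mathscr T(P)$ of a path $P$ is also its duration. Its motion energy is $\kappa\mathscr T(P)$. An *out-and-back* is a step to an axis neighbor followed by the reverse step.

Sending $r\in[0,r_{\max}]$ units of data during one visit to cell $p$ costs energy $f_p(r)$. In [1], $f_p(r)=w_p(2^r-1)$, where $w_p$ is proportional to the predicted mean of the inverse channel-to-noise ratio. We assume only that $f_p$ is continuous and convex, with $f_p(0)=0$ and $f_p(r)>0$ for $r>0$. Thus $f_p$ is increasing and $f_p(\theta r)\le\theta f_p(r)$ for $\theta\in[0,1]$. No spatial regularity is assumed.

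Real arithmetic, rounding, and evaluations of $f_p$ have unit cost. As in [1], we treat the convex program for the rates along a given path as solvable in polynomial time. We use it only for very short paths.

### B. Randomly Shifted Dissection

We use a binary form of the dissection of [8]. Suppose that $\mathcal W\subseteq[1,4L+1]^2$ for a positive integer $L$, and let $s_0$ be the least power of two above $4L+1$. The root box is $[-a,2s_0-a]\times[-b,2s_0-b]$, with $a,b$ uniform in $\{0,\dots,s_0-1\}$. It has side at most $16L$ and contains $\mathcal W$ in its interior.

A square of side $s\ge2$ is halved by a vertical *cut*, and each half is halved by a horizontal cut. These cuts have *scale* $s$. Boxes are closed, and the leaves are unit squares.

Let $\ell$ be an axis-parallel line through a cell of $\mathcal W$. The cuts on $\ell$ have disjoint interiors and a common scale $s(\ell)$. This scale is twice the largest power of two dividing the offset of $\ell$ in the root box. Hence

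$$\mathbb P(s(\ell)\ge t)\le 2/t\qquad(t>0).\tag{1}$$

We use two further facts.

**(F1)** Fix $m$ points on $\ell$ and $\lambda>0$. The gaps between consecutive points that are at most $s(\ell)/\lambda$ have expected total length at most $2m/\lambda$. Indeed, by (1), a gap $g>0$ is counted with probability at most $2/(\lambda g)$.

**(F2)** At most four cuts of proper ancestors of a box $Q$ meet $Q$, since they lie on distinct boundary lines of $Q$. The cuts of its other proper ancestors are at distance at least $\sigma(Q)$, the shorter side of $Q$, since all the coordinates involved differ by multiples of $\sigma(Q)$.

### C. Dynamic Programs

A *dynamic program* consists of finitely many states and rules, and its *size* is their total number. A rule produces a state from zero, one, or two states and carries a vector in $\mathbb R^d_{\ge0}$. A *derivation* of a state is a finite tree of rules producing it. The vector of a derivation is the sum of the vectors of its rules.

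## III. Co-optimization Problem Formulation

There are $V\ge1$ sites. Site $j$ holds data $D_j>0$ and is sensed from a closed disk of radius $\Delta_j\ge0$, whose cells form a nonempty set $A_j$. The robot starts with data $D_0\ge0$. Put $D=\sum_{j\ge0}D_j$ and $D_{\min}=\min_{j\ge1}D_j$.

A *plan* is a path $P=[p_1,\dots,p_I]$ from $p_s$ to $p_f$ with rates $r_i\in[0,r_{\max}]$. Let $t_j$ be the first index with $p_{t_j}\in A_j$. The plan is *valid* if every $t_j$ exists and

$$\sum_{i=1}^I r_i=D,\qquad \sum_{i'\le i}r_{i'}\le D_0+\sum_{j:\,t_j<i}D_j\quad\text{for all } i.\tag{2}$$

Its communication energy is $\mathscr E_c=\sum_i f_{p_i}(r_i)$. The co-optimization problem is

$$\mathrm{OPT}(T)=\min\{\kappa\mathscr T(P)+\mathscr E_c:\ \text{the plan is valid and }\mathscr T(P)\le T\}.\tag{3}$$

This is problem (6) of [1] with the visiting order left free.

The *overlap* $q$ is the largest number of sensing disks that share a point. We also set

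$$n=|\mathcal W|+V+\lceil T\rceil,\qquad \Lambda=D/D_{\min},\qquad \Delta=\min\{n,\max\{1,\Delta_1,\dots,\Delta_V\}\}.$$

The horizon is counted in $n$ because the output lists every waypoint.

**Theorem 1:** For $0<\varepsilon\le1/2$, a deterministic algorithm computes a list of valid plans in time

$$n^{O(1)}\,(2\Lambda)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,(2\Delta)^{O(q^2/\varepsilon)}\tag{4}$$

with the following property. For every valid plan of length $L^\star\le T$ and communication energy $E^\star$, the list contains a plan of length at most $(1+\varepsilon)L^\star$ and communication energy at most $(1+\varepsilon)E^\star$. In particular, if (3) is feasible, we obtain a valid plan of duration at most $(1+\varepsilon)T$ and total energy at most $(1+\varepsilon)\mathrm{OPT}(T)$.

All implied constants are absolute, and (4) does not depend on the channel. Let $\Gamma$ be the ratio of the supremum to the infimum of $f_p(r)/r$ over all cells and positive rates.

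**Corollary 1:** For fixed $\varepsilon$ and $q$, the guarantee of Theorem 1 is achieved in time polynomial in $n$ and $\min\{\Lambda,\Gamma\}$.

A feasible instance has $D\le(T+1)r_{\max}$. Hence $\Lambda=O(n)$ whenever each site yields at least one bit and the radio sends a bounded number of bits per waypoint. For a fixed radio and bounded overlap, the running time is thus polynomial on every channel map.

## IV. Solving the Co-optimization Problem via Staged Plans

We take $1/\varepsilon\ge16$ to be an integer and prove Theorem 1 with factors $1+O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated form.

### A. Co-optimization as a Staged Routing Problem

Let $S_k=D(1+\varepsilon)^{1-k}$ for $k=1,\dots,K$, where $K$ is the first index with $S_K<D_{\min}$. Put $S_{K+1}=0$ and $C_k=S_k-S_{k+1}$. Then $2\le K=O(\varepsilon^{-1}\log 2\Lambda)$, and

$$C_k\ge\varepsilon D_{\min}/4\quad(1\le k\le K),\qquad S_{k-1}\le 2C_k/\varepsilon\quad(2\le k\le K).\tag{5}$$

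Fix a valid plan of length $L^\star\le T$ and communication energy $E^\star$. The algorithm enumerates all paths shorter than $K/\varepsilon$, so we assume $L^\star\ge K/\varepsilon$. Then $L=\lceil L^\star\rceil$ satisfies $K\le\varepsilon L$ and $L\le(1+\varepsilon)L^\star$. Let $\mathcal R$ be the set of multiples of $\eta=\varepsilon^2D_{\min}/(4(L+1))$ in $[0,\min\{r_{\max},D\}]$.

A *staged plan* consists of $K$ consecutive walks $W_1,\dots,W_K$ leading from $p_s$ to $p_f$, with two kinds of additional information.

- Every step has a label from $\mathcal R$ at each end. A step between $p$ and $p'$ with labels $\rho,\rho'$ has *capacity* $(\rho+\rho')/2$ and *energy* $(f_p(\rho)+f_{p'}(\rho'))/2$.
- Every site $j$ is assigned to a stage $k<K$ whose walk meets $A_j$.

Let $c_k$ be the total capacity of $W_k$ and $m_k$ the total data assigned to it, with $m_0=D_0$. These numbers do not depend on the order in which a stage takes its steps. They are *balanced* if

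$$(1-\varepsilon)C_k\le c_k\le C_k,\qquad\sum_{l\ge k}m_l\le S_k\qquad(1\le k\le K).\tag{6}$$

Given $E>0$ and positive integers $\alpha_k$ with $\sum_k\alpha_k\le7K$, define the prices

$$\pi_k=\frac{\alpha_k}{KC_k},\qquad \pi(p)=\min_{\rho\in\mathcal R\setminus\{0\}}\frac{1/L+f_p(\rho)/E}{\rho}.$$

An *anchor* for stage $k$ is a cell with $\pi(p)\le\pi_k$. A staged plan is *anchored* if each $W_k$ contains an anchor for stage $k$. Its *profile* is

$$x=(\pi_1c_1,\dots,\pi_Kc_K,\ \pi_2m_1,\dots,\pi_Km_{K-1}).$$

Since $\sum_k\pi_kC_k\le7$, (5) shows that a balanced profile has $\|x\|_1\le7+14/\varepsilon\le15/\varepsilon$.

**Proposition 1:** For some $\alpha$ and some $E=2^if_p(\rho)$, with $p\in\mathcal W$, $\rho\in\mathcal R$, and an integer $0\le i\le\log_2(4L)$, there is an anchored, balanced staged plan of length at most $L+4K$. Its energy $E^\circ$ satisfies $E^\circ\le E^\star$ and $E^\circ\le E\le2E^\circ$.

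*Proof:* Divide the transmitted stream into consecutive blocks of sizes $C_1,\dots,C_K$. For $k<K$, let $i_k$ be the waypoint at which block $k$ is completed, and put $i_0=1$ and $i_K=I$. Stage $k$ consists of waypoints $i_{k-1},\dots,i_k$. Give each of them its share of block $k$, rounded down to $\mathcal R$.

Splitting and lowering rates does not increase the energy. Rounding loses at most $(L+1)\eta\le\varepsilon C_k$ in stage $k$, which gives the first part of (6). Pad both ends of each stage with an out-and-back whose new waypoints have rate zero. Label each step end with the rate of its waypoint. Every positive rate then appears on exactly two step ends, so capacity and energy are preserved.

Assign site $j$ to the first $k\ge1$ with $t_j\le i_k$. For $k\ge2$, at least $D-S_k$ has been sent by waypoint $i_{k-1}$, and no site assigned to a stage $l\ge k$ has yet been sensed. Thus (2) gives the second part of (6), which is trivial for $k=1$. Since $S_K<D_{\min}$, stage $K$ receives no site.

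Let stage $k$ have energy $E_k$ and $n_k$ waypoints before padding. Then $\sum_kn_k\le L+K\le2L$. So $E^\circ>0$ is a sum of at most $2L$ terms $f_p(\rho)$, and repeatedly doubling the largest term gives a suitable $E$.

Put $a_k=n_k/L+E_k/E$, so that $\sum_ka_k\le3$. By averaging over the positive rates of stage $k$, one of its cells has price at most $a_k/c_k\le2a_k/C_k$. Take $\alpha_k=\lceil2Ka_k\rceil$. ■

We call this staged plan the *reference*. It has length at most $2L$ and at most $2L$ waypoints. We may therefore restrict $\mathcal W$ and the sets $A_j$ to the square of side $4L$ centered at $p_s$, and apply Section II-B.

**Proposition 2:** Every anchored staged plan can be converted into a valid plan in time polynomial in its length, $n$, $\Lambda$, and $1/\varepsilon$. If its profile is within $\ell_1$-distance $\varepsilon$ of a balanced profile, the conversion adds at most $34\varepsilon L$ to the length and $15\varepsilon E$ to the energy.

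*Proof:* Choose extra capacities $u_k\ge0$ that minimize $\sum_k\pi_ku_k$ subject to

$$\sum_{l>k}(c_l+u_l)\ge\sum_{l\ge k}m_l\qquad(0\le k<K).\tag{7}$$

This nested linear program is solved by letting $k$ decrease and buying each deficit at the cheapest stage after $k$.

Give each waypoint the mean of its two labels, counting a missing label as zero. This preserves capacity and, by convexity, does not increase energy. At an anchor $p$ of stage $k$, let $\rho$ attain $\pi(p)$. Insert $\lceil u_k/\rho\rceil$ out-and-backs, sending $\rho$ on each return to $p$ and only the remainder on the last. This adds length at most $2+2L\pi_ku_k$ and energy at most $E\pi_ku_k$.

Join consecutive stages by an out-and-back, so that they occupy disjoint ranges of waypoints. By (7) with $k=0$, the rates total at least $D$. Cancel the earliest transmissions until exactly $D$ remains.

After any waypoint of stage $k$, at least $\sum_{l\ge k}m_l$ remains to be sent, by (7). The amount already sent is therefore at most $\sum_{l<k}m_l$, all of which is initial data or was sensed in earlier stages. This proves (2).

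Finally, let $(c^\circ,m^\circ)$ be balanced, with profile within distance $\varepsilon$. Consider

$$u_k=2\varepsilon C_k+|c_k-c_k^\circ|+|m_{k-1}-m_{k-1}^\circ|.$$

The left side of (7) is then at least $(1+\varepsilon)S_{k+1}+\sum_{l\ge k}|m_l-m_l^\circ|$. This suffices by (6) when $k\ge1$, and by $S_1=D$ when $k=0$. The optimum therefore has $\sum_k\pi_ku_k\le14\varepsilon+\varepsilon$. The added length is at most $4K+30\varepsilon L$. ■

Proposition 2 shows that small total error in the profile is enough. A few stages may be entirely wrong, since their anchors repair them at a known price.

### B. Bundling the Sensing Sites

A disk that straddles a cut can be sensed from either side, and its data must be counted once. We limit the number of such choices by grouping small disks, in the spirit of Mitchell's region spans [10].

Put $\bar\Delta_j=\max\{1,\Delta_j\}$, $H=1+\lfloor\log_2\Delta\rfloor$, and $\lambda=qH/\varepsilon$. Fix a cell $b_j\in A_j$ independently of the shift.

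Starting at the root, descend as long as $A_j$ lies strictly on one side of the current cut. The box where this stops, and its cut, *own* site $j$. This box contains $A_j$ in its interior, so it is not a leaf, and its cut meets the disk of $j$. Call $j$ *small* if $\lambda\bar\Delta_j\le s$, the scale of this cut. Small sites have $\bar\Delta_j\le L$.

On each cut, sort the small sites it owns by the projections of their cells $b_j$, and split this sequence at gaps larger than $s/\lambda$. Each part is a *bundle*. Every other site is a bundle by itself. The *region* of a bundle is the union of its sets $A_j$, and its data is the sum of their data.

From any cell in the region of a bundle of small sites, there is a closed walk that senses all members and has length at most

$$2\cdot(\text{span of the projections})+16\sum_{j\in\text{bundle}}\bar\Delta_j.$$

To obtain it, go to $b_j$ for a set $A_j$ containing the cell, traverse the doubled chain of the sorted cells $b_{j'}$, and return. Each $b_{j'}$ is within $2\bar\Delta_{j'}$ of the cut. Let $X$ be the sum of these bounds over all bundles of small sites.

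A bundle is *open* at a box $Q$ if it is owned by a proper ancestor of $Q$ and its region meets $Q$.

**Proposition 3:** At most $O(q\lambda)$ bundles are open at any box, and $\mathbb E[X]=O(\varepsilon L)$.

*Proof:* A square of side $t\ge1$ meets $O(q)$ disks with $\bar\Delta_j\ge t$. Indeed, if $\Delta_j\ge t$, the disk contains a disk of radius $t$ inside the concentric square of side $5t$, and we compare areas. Otherwise $t=1$, and the disk contains one of $O(1)$ nearby cells.

A cut owns at most $\lambda$ bundles of small sites. Covering it by at most $\lambda$ squares of side $\max\{1,s/\lambda\}$ shows that it owns $O(q\lambda)$ other sites. By (F2), an open bundle either belongs to one of four cuts or has a member that meets $Q$ and satisfies $\bar\Delta_j\ge\sigma(Q)/2$. There are $O(q)$ such members. This proves the first claim.

For $1\le t\le L$, the reference is covered by $O(L/t)$ squares of side $t$, and it meets every disk. Summing over the at most $H$ dyadic classes of radii gives

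$$\sum_{j:\,\bar\Delta_j\le L}\bar\Delta_j=O(qHL).\tag{8}$$

Disk $j$ meets at most $6\bar\Delta_j$ grid lines. By (1), it is small with probability at most $12/\lambda$.

To bound the spans on a line $\ell$, project $b_j$ onto $\ell$ for all disks with $\bar\Delta_j\le L$ that meet $\ell$. These points do not depend on the shift. The spans are unions of distinct gaps between them, each at most $s(\ell)/\lambda$. By (F1), the spans on all lines have expected total length at most $12/\lambda$ times the sum in (8). Hence $\mathbb E[X]=O(qHL/\lambda)=O(\varepsilon L)$. ■

### C. Layouts and Their Dynamic Program

A *rail* is an axis-parallel segment of cells of $\mathcal W$, labeled with a stage. Different rails are distinct objects even if they overlap.

Put $N=2K/\varepsilon$. A *rail system* on a cut of scale $s$ lists at most $1/\varepsilon$ intervals of the cut's line for each stage. The endpoints of all these intervals must have the form $y_0+h\nu_1,\ y_0+h\nu_2,\dots$, where $y_0$ is an integer point of the cut, $h\in\{1,\dots,s\}$, and the integers $\nu_i$ satisfy

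$$\sum_i|\nu_i|\le2N/\varepsilon.\tag{9}$$

The rails are these intervals intersected with $\mathcal W$. All stages share $y_0$ and $h$, so the number of systems on a cut is at most

$$(1+1/\varepsilon)^K\,s(s+1)\,2^N\binom{N+2N/\varepsilon}{N}=L^{O(1)}2^{O(N\log(1/\varepsilon))}.\tag{10}$$

In addition, every leaf has its own one-cell rail for each stage at each of its corners in $\mathcal W$. A leaf *sees* its own rails and the rails of those ancestors' cuts that meet it. To *attach* a corner at stage $k$ is to choose a stage-$k$ rail that the leaf sees and that contains the corner.

A *layout* consists of a rail system on every cut and of objects of the following four kinds, each placed in a leaf.

1) A *step* of stage $k$ joins two distinct corners, both labeled from $\mathcal R$ and attached at stage $k$.
2) *Junction* $k\in\{0,\dots,K\}$ is a corner attached at stages $k$ and $k+1$, where these exist. Junction $0$ is at $p_s$ and junction $K$ is at $p_f$.
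3) *Anchor* $k$ is a corner of price at most $\pi_k$, attached at stage $k$.
4) The *pickup* of a bundle is a corner in its region, attached at some stage $k<K$.

Junctions, anchors, and pickups are called *tasks*, and each must occur exactly once. A rail is *used* if something is attached to it. For each stage, the multigraph with the used rails as vertices and the steps as edges must be connected. Every rail must carry an even total number of step ends and junction attachments.

The *length* of a layout is the length of its steps plus twice the length of its used rails. Its energy and profile are computed from its steps and pickups, as for staged plans.

**Proposition 4:** A layout yields an anchored staged plan with the same energy and profile, whose length exceeds that of the layout by at most $X$.

*Proof:* For stage $k$, take a separate grid path for each used rail and add the steps at their attached cells. The resulting multigraph is connected. On each rail, mark the cells where the degree plus the number of junction attachments is odd. Their number is even, so we can duplicate the subpaths between the first and second mark, the third and fourth, and so on. Label all rail edges zero.

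There is now an Euler trail from junction $k-1$ to junction $k$, and it passes through the anchor and all pickups of the stage. At each pickup of a bundle of small sites, insert the closed walk of Section IV-B with zero labels. ■

**Proposition 5:** Round the energy of each step up to a multiple of $\varepsilon E/L$. There is a dynamic program of size (4) whose derivations of accepting states describe exactly the layouts of length at most a given $O(L)$ bound and rounded energy at most $2E$. The accepting state records the length and the rounded energy, and the vector of the derivation is the profile.

*Proof:* Call a rail *outer* for a box $Q$ if it lies in the system of a proper ancestor's cut that meets $Q$. A state for $Q$ records:

- the at most four systems of outer rails;
- for each stage, the outer rails used by objects in $Q$, their parities, and their partition into connected components, or else a flag *closed*;
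- which junctions, anchors, and pickups of open bundles have been placed in $Q$;
- the length so far, in the form $a+b\sqrt2$, and the rounded energy.

The rules maintain three invariants. First, the rails belonging to $Q$ and its descendants have even parity. Second, every component contains an outer rail, except that a closed stage has exactly one component and uses no outer rail. Third, no task is repeated, and every bundle owned by $Q$ or a descendant has been picked up.

In a leaf, auxiliary states also record the corner rails. They start empty and receive one object per rule, and this rule carries the object's contribution to the profile. A final rule forgets the corner rails.

For any other box, a rule combines one state of each child. The three states must agree on their common rail systems. The children must have disjoint tasks, and a stage closed in one child must be absent from the other. The rule joins the partitions and adds the parities and counters. It then forgets the rails of the cut of $Q$, adding twice the length of those used.

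A rule is included exactly when it preserves the invariants. This can be read from the states, because objects in $Q$ share only outer rails, junctions, anchors, and open bundles with the rest of the layout. A root state is accepting if all stages are closed and all junctions and anchors are placed. Induction on the boxes shows that the accepted derivations are exactly the stated layouts.

Each stage has $O(1/\varepsilon)$ recorded rails, so the second item has $2^{O(N\log(1/\varepsilon))}$ values. With (10) and Proposition 3, the number of states is

$$n^{O(1)}\,2^{O(N\log(1/\varepsilon))}\,2^{O(q\lambda)}.$$

The number of rules is polynomial in this quantity and in $|\mathcal R|=O(\Lambda L/\varepsilon^2)$. Both are bounded by (4). ■

### D. The Algorithm

Recording the profile in the state would multiply the size by $n^{O(K)}$. We use Theorem 3 below instead.

> **Algorithm 1: Co-optimization with a free sensing order.**
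>
> 1. Enumerate all paths shorter than $K/\varepsilon$. Output each one that admits valid rates, with its optimum rates.
> 2. For every integer $L\in[K/\varepsilon,\lceil T\rceil]$ for which the restricted sets $A_j$ are nonempty, every $E$ and $\alpha$ of the form in Proposition 1, and every shift:
>    - Form the bundles and the dynamic program of Proposition 5.
>    - Multiply its vectors by $\varepsilon/15$ and apply Theorem 3 with $\delta=\varepsilon^2/15$ and $M=O(L^2+V)$.
>    - Convert every listed derivation of an accepting state by Propositions 4 and 2, and output the result.

## V. Theoretical Analysis

### A. Existence of a Near-Optimum Layout

**Theorem 2:** For the parameters of Proposition 1 and some shift, there is a layout that has the same labeled steps as the reference and a balanced profile, and whose length plus $X$ is at most $(1+O(\varepsilon))L$.

*Proof:* Place each step and junction of the reference in a leaf containing it. Each waypoint of a stage lies between two consecutive objects, which are steps or junctions. If both are in the same leaf, attach them to that leaf's corner rail. Otherwise the waypoint lies on the cut of the lowest common ancestor of the two leaves, and we *charge* it to that cut.

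On a cut $F$ of scale $s$, sort the charged waypoints of each stage and split them at gaps larger than $\varepsilon s$. This gives at most $1/\varepsilon$ groups per stage, each spanning an interval. Let $Y$ be the multiset of the left and right endpoints of these intervals over all stages, so that $|Y|\le N$. If $Y$ is empty, use the empty system. Otherwise, choose $y_0\in Y$ to minimize $\mu=\sum_{y\in Y}|y-y_0|$, and put

$$h=\max\{1,\lceil\varepsilon\mu/N\rceil\}\le s.$$

Round each interval outward to $y_0+h\mathbb Z$. The offsets have total absolute value at most $\mu/h+N\le2N/\varepsilon$, so (9) holds. Attach the two objects at each charged waypoint to the rail of its group.

Each waypoint contributes two attachments to one rail, and the multigraph of a stage is a quotient of a path. The parity and connectivity conditions therefore hold.

Place anchor $k$ at an anchor waypoint of $W_k$. Pick up each bundle at a waypoint of the earliest stage that meets its region. In both cases, use the waypoint's rail and the leaf of one of its two objects. No site moves to a later stage, so (6) is preserved.

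It remains to bound the rail lengths. Fix a line $\ell$ containing $n_\ell$ waypoints of the reference. Before rounding, the intervals of one stage are unions of distinct gaps of length at most $\varepsilon s(\ell)$ between that stage's waypoints on $\ell$. By (F1), their expected total length over all stages is at most $2\varepsilon n_\ell$.

Rounding moves each endpoint by at most $h-1\le\varepsilon\mu/N$. By the choice of $y_0$, the total increase on $F$ is at most

$$\frac{\varepsilon}{N}|Y|\mu\le\frac{2\varepsilon}{N}\sum_{\{y,y'\}\subseteq Y}|y-y'|.\tag{11}$$

The multiset $Y$ depends on the shift, so we compare it with one that does not. List the position of every waypoint on $\ell$ twice, in sorted order $\xi_1\le\dots\le\xi_{2n_\ell}$. Then $Y$ is a submultiset of this list, and we claim that

$$\sum_{\{y,y'\}\subseteq Y}|y-y'|\le\sum_{\substack{i<i'<i+N\\ \xi_i,\,\xi_{i'}\in F}}(\xi_{i'}-\xi_i).\tag{12}$$

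Take a point of $F$ that is not in the list, with $a$ elements of $Y$ before it and $b$ after it. It lies between exactly $ab$ pairs on the left of (12). The $a$ nearest list entries before it and the $b$ nearest after it all lie in $F$, and their indices differ by less than $a+b\le N$. So it lies between at least $ab$ pairs on the right. Integrating over $F$ proves (12).

A pair with $\xi_i<\xi_{i'}$ lies in at most one cut on $\ell$, and only if $s(\ell)\ge\xi_{i'}-\xi_i$. By (1), its expected contribution to the right side of (12), summed over these cuts, is at most $2$. There are at most $2n_\ell N$ pairs. By (11), the expected increase on $\ell$ is at most $8\varepsilon n_\ell$.

Since $\sum_\ell n_\ell\le4L$, the expected total rail length is at most $40\varepsilon L$. Propositions 1 and 3 now give the claimed bound in expectation, and hence for some shift. ■

The sum over pairs in (11) is what avoids a loss at every level of the dissection. Each pair pays a constant in expectation, regardless of the number of levels.

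### B. Approximating All Profiles of a Dynamic Program

The next proof uses the balanced decomposition of derivations familiar from circuit depth reduction [17], which also underlies [16]. We combine it with a chaining argument over target vectors.

**Theorem 3:** Given a dynamic program of size $S$ with vectors in $\mathbb R^d_{\ge0}$, an integer $M\ge1$, and $0<\delta\le1/2$, one can compute a list of derivations for every state in time

$$(SM)^{O(1)}\,2^{O(d\log^2(1/\delta))}$$

with the following property. If a state has a derivation with at most $M$ rules and vector $x^\star$, where $\|x^\star\|_1\le1$, then its list contains a derivation whose vector $x$ satisfies $\|x-x^\star\|_1\le\delta$.

*Proof:* Give a rule with vector $v$ the integer weight $1+\lfloor M\|v\|_1\rfloor$. Rules of total weight $\omega$ then have a total vector of $\ell_1$-norm at most $\omega/M$. The derivations of interest have weight at most $2M$.

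*1) Fragments:* A *fragment* is a tree of rules in which at most one required state, the *hole*, is left underived. Its *type* consists of the state it produces, the state of its hole if any, and its weight. Fragments of equal type are interchangeable. We allow empty fragments, which consist only of a hole and have weight zero.

A nonempty fragment of weight $\omega$ can be assembled from at most two rules and five fragments of weight at most $\omega/2$. To see this, remove a weighted centroid of its tree, leaving one piece above and at most two below. If the upper piece has two holes, also remove the rule at which the routes to them diverge.

*2) Targets:* Put $\tau_i=2^{-i/2}\delta^2/(25d)$ and

$$Z_i=\{y\in\tau_i\mathbb Z_{\ge0}^d:\ \|y\|_1\le2^{2-i}\},$$

$$G_0=Z_0,\qquad G_{i+1}=\{t-y:\ t\in G_i,\ y\in Z_{i+1}\}.$$

Then $|Z_i|=\binom{d+\lfloor d\gamma_i\rfloor}{d}$, where $\gamma_i=100\,\delta^{-2}2^{-i/2}$. For the $O(\log(1/\delta))$ indices with $\gamma_i>1$, this is at most $(e(1+\gamma_0))^d$. For the other indices we use

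$$\binom{d+m}{d}=\sum_j\binom dj\binom mj\le\sum_j\frac{(dm)^j}{(j!)^2}\le e^{2\sqrt{dm}}.$$

It gives $|Z_i|\le e^{2d\sqrt{\gamma_i}}$, and these exponents sum to $O(d)$. Hence $|G_i|\le2^{O(d\log^2(1/\delta))}$ for every $i$.

*3) The table:* Level $i$ has an entry for each type of weight at most $2^{1-i}M$ and each target $t\in G_i$. Types of weight zero store the empty fragment, if it exists. The last level is the first with $2^{1-i}M<1$.

For a type of positive weight, consider all fragments of that type assembled from at most two rules and five entries of level $i+1$, with any targets. Store one whose vector is closest to $t$ in the Euclidean norm, if there is one. There are $O(\log 2M)$ levels, so the table is filled within the stated time.

*4) Accuracy:* Put $e_i=2\sum_{j>i}\tau_j$. We claim that if a fragment has weight $\omega\le2^{1-i}M$ and vector $x^\star$, then the level-$i$ entry for its type and any $t\in G_i$ exists, and its vector $x$ satisfies

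$$\|x-t\|_2^2\le\|x^\star-t\|_2^2+e_i\,\omega/M.\tag{13}$$

This is clear for $\omega=0$. Otherwise, we use downward induction on $i$. Split the fragment as in part 1 and replace its pieces one at a time.

Suppose the next piece has vector $v^\star$ and weight $\omega'$. Let $z$ be the total vector of everything else in the current assembly. Replacements preserve weights, so $\|z\|_1\le2^{1-i}$. Round $z$ down coordinatewise to $y\in Z_{i+1}$, and put $t'=t-y\in G_{i+1}$. Replace the piece by the level-$(i+1)$ entry for its type and $t'$, with vector $v$. The squared distance to $t$ changes by

$$\|v-t'\|_2^2-\|v^\star-t'\|_2^2+2(z-y)\cdot(v-v^\star)\le\frac{(e_{i+1}+2\tau_{i+1})\,\omega'}{M}=\frac{e_i\,\omega'}{M}.$$

Here we used the induction hypothesis, $z-y\in[0,\tau_{i+1}]^d$, $v^\star\ge0$, and $\|v\|_1\le\omega'/M$. The weights of the pieces sum to at most $\omega$, and the final assembly is a candidate for the entry. This proves (13).

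For a complete derivation, let $t\in Z_0$ be $x^\star$ rounded down. Then $\|x^\star-t\|_2^2\le\tau_0\|x^\star\|_1\le\tau_0$, and (13) gives $\|x-t\|_2^2\le\tau_0+2e_0\le11\tau_0$. Therefore

$$\|x-x^\star\|_1\le\sqrt d\,\|x-x^\star\|_2\le5\sqrt{d\tau_0}=\delta.$$

The required lists are the level-zero entries without a hole. ■

### C. Approximation Guarantee and Running Time

*Proof of Theorem 1:* Every output of Algorithm 1 is valid. Step 1 handles $L^\star<K/\varepsilon$. Otherwise, consider the iteration with the parameters of Proposition 1 and the shift of Theorem 2.

The layout of Theorem 2 has at most $2L$ steps, so its rounded energy is at most $E^\circ+2\varepsilon E\le2E$. Its derivation has $O(L^2+V)$ rules, and its profile has norm at most $15/\varepsilon$. Theorem 3 therefore lists a layout with the same accepting state, and thus the same length and rounded energy, whose profile is within $\varepsilon$ of a balanced one.

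Propositions 4 and 2 turn this layout into a valid plan of length at most $(1+O(\varepsilon))L^\star$. Its communication energy is at most

$$E^\circ+17\varepsilon E\le(1+34\varepsilon)E^\star.$$

Step 1 examines $2^{O(K/\varepsilon)}$ paths. Step 2 has $(n\Lambda/\varepsilon)^{O(1)}2^{O(K)}$ iterations. Each applies Theorem 3 with $d=2K-1$ to a program of size (4). The total time is again of the form (4). For the last assertion of the theorem, choose the listed plan of least total energy among those of length at most $(1+\varepsilon)T$. ■

*Proof of Corollary 1:* The bound in terms of $\Lambda$ follows from (4) and $\Delta\le n$. For the bound in terms of $\Gamma$, we may assume $D\le(T+1)r_{\max}$. Raise the data of each site to at least $\theta=\varepsilon\min\{D,r_{\max}\}/(V\Gamma)$. The new instance has $\Lambda=O(n^2\Gamma/\varepsilon)$.

A valid original plan extends to the new instance by one out-and-back at $p_f$, on whose return the surplus is sent. The surplus is at most $V\theta\le\min\{r_{\max},\varepsilon D/\Gamma\}$, so it costs at most $\varepsilon E^\star$. The extra length $2$ is at most $\varepsilon L^\star$ unless $L^\star<2/\varepsilon$, and such paths can be enumerated.

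Conversely, a valid plan for the new instance becomes valid for the original one when its earliest transmissions are canceled until $D$ remains. Apply Theorem 1 with horizon $T+2$ and rescale $\varepsilon$. ■

## VI. Limits of the Guarantee and the Role of the Order

**Theorem 4:** Deciding whether (3) is feasible is NP-hard, even for distinct point sites with equal data and a uniform channel. Unless P = NP, the guarantee of Theorem 1 cannot be achieved on these instances in time polynomial in $n$ and $1/\varepsilon$.

*Proof:* Given a finite connected $U\subset\mathbb Z^2$ and $p_s,p_f\in U$, it is NP-complete to decide whether the graph joining points of $U$ at distance one has a Hamiltonian path from $p_s$ to $p_f$ [18]. Let $\mathcal W$ be the bounding rectangle of $U$. Put a site with unit data at each point of $U\setminus\{p_f\}$, and set $D_0=0$, $r_{\max}=1$, and $T=|U|-1$.

A Hamiltonian path gives a valid plan of length $T$, in which each site's data are sent at the next waypoint. Any other path from $p_s$ to $p_f$ through $U$ has an extra step or a diagonal step, and so has length at least $T+\sqrt2-1$. This proves the first claim. Taking $\varepsilon=1/(3T)$ proves the second. ■

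**Theorem 5:** Prescribing the order of the shortest route can increase the energy by an arbitrarily large factor. This holds for two arbitrarily distant sites, even if the prescribed-order plan may exceed the deadline by any fixed factor below $3/2$.

*Proof:* Let the workspace be the row $-m,\dots,m$, where $m\ge3$, with $p_s=1$ and $p_f=-1$. Put point sites with unit data at $\pm m$, and set $D_0=0$, $r_{\max}=2$, and $T=4m+2$. Let $f_p(r)=w_p(2^r-1)$, with $w_{m-1}=1$ and $w_p=W$ elsewhere.

Visiting $-m$ first takes time $T$. All data can then be sent from $m-1$ on the way back, for a total energy of $\kappa T+3$.

The unique shortest route has length $4m-2$ and visits $m$ first. In that order, a path that returns to $m-1$ after sensing $-m$ has length at least $6m-2$. Any shorter path sends at least one unit from cells with $w_p=W$, which costs at least $W\ln2$. Choose $m$ large and then let $W\to\infty$. ■

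Theorem 5 shows that separation of the sites, which motivates the fixed order in [1, footnote 7], does not make that order optimum once communication is counted.

## VII. Conclusion

On an obstacle-free grid, the sensing order, the path, and the transmission rates can be co-optimized to any fixed accuracy in polynomial time. This holds for bounded overlap and a polynomial data range or channel range, at the price of an arbitrarily small deadline extension that is unavoidable unless P = NP. The exponents in (4) are large, and we make no claim that Algorithm 1 is practical. Obstacles, unbounded overlap, teams of robots, and replanning from new channel measurements are not covered by our proofs.
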